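# Evaluation of the busy-period approximation error in triage wait-time calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

The wait-time savings of computer-aided triage (CADt) devices are predicted with multi-server priority queues in which a busy period is replaced by a phase-type distribution with the same first few moments. This replacement is usually validated by simulation. We ask how wrong it can be, and in which direction. We consider the mean wait of the lower of two preemptive priority classes, with Poisson arrivals and exponential reading times. With two radiologists (servers), the standard three-moment fit has a relative error below 1% for all stable rates. It overestimates the wait if high-priority images are read faster than the others, and underestimates it if they are read more slowly. This sign rule fails with three radiologists. For any fixed number $c\ge2$ of radiologists, the worst-case relative error of the $k$-phase fit to $2k-1$ moments has exact order $k^{-3}$. A different fit, which depends on all the rates, has no error with only $\lceil c/2\rceil+1$ phases. When diseased and non-diseased images share a reading rate, these results give guaranteed error bounds for the time saved by a CADt device.

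## 1 Introduction

A CADt device moves images that an artificial intelligence (AI) algorithm finds suspicious to the front of a reading queue. Thompson et al. (2023) quantify the resulting time savings with preemptive priority queues. Their Model C has two radiologists and a top-priority stream of emergent images. They solve it by the Recursive Dimensionality Reduction (RDR) method of Harchol-Balter et al. (2005). In its basic step, the period during which emergent images occupy every radiologist is replaced by a two-phase Coxian distribution with the same three moments (Osogami and Harchol-Balter 2006).

Both studies of the queue report close agreement with simulation. A simulation, however, covers only the rates that were tried, and matching moments can be unreliable in multi-server queues (Gupta et al. 2010). Exact solutions are known for equal reading rates (Buzen and Bondi 1983) and for two classes with unequal rates (Gail, Hantler, and Taylor 1992; Wang, Baron, and Scheller-Wolf 2015; Selen and Fralix 2017). These allow the approximation to be checked one setting at a time. To our knowledge, neither the sign of its error nor a bound valid for all rates has been established. The goal of this work is to provide such guarantees for the two-class step of RDR.

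Our approach compares generators through a Poisson equation, as in Stein's method for queues (Braverman and Dai 2017). We also use the representation of the M/M/1 busy period as a mixture of exponentials (Abate and Whitt 1988), its continued fraction (Abate and Whitt 1999), and classical facts about Gaussian quadrature (Gautschi 2004).

## 2 Parameters

The following quantities describe the clinic.

- There are $c$ radiologists. Emergent images arrive at Poisson rate $\alpha$ and are read at exponential rate $\nu$. Non-emergent images have rates $\lambda$ and $\mu$. All four rates are positive, and emergent images have preemptive-resume priority.
- The clinic is *stable*: $\Delta=c-\alpha/\nu-\lambda/\mu>0$. We write
$$\rho=\frac{\alpha}{c\nu},\quad \eta=1-\rho,\quad \sigma=\frac{\lambda}{c\eta\mu},\quad \kappa=\frac\mu\nu,\quad K=\frac1{\mu\Delta},$$
so that $\Delta=c\eta(1-\sigma)$ and $\lambda K=\sigma/(1-\sigma)$.
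- The state $(h,n)$ counts emergent and non-emergent images, and $G$ is its generator. The number of idle radiologists is $I=(c-h-n)^+$, and the mean workload is $U=h/\nu+n/\mu$. With $\omega=\alpha/\nu^2+\lambda/\mu^2$, direct calculation gives
$$GU=I-\Delta,\qquad G\big(U^2+h/\nu^2+n/\mu^2\big)=2(UI-\Delta U+\omega).\tag{1}$$
- In steady state, $p_h$ is the distribution of $h$ and $\Pi=P(h\ge c)$. The mean non-emergent wait, including interruptions, is $W=E[n]/\lambda-1/\mu$.
- A *busy period* $B$ is a sojourn in $\{h\ge c\}$. It is an M/M/1 busy period with rates $\alpha$ and $c\nu$, and $\Pi=\alpha p_{c-1}EB$. Its residual time $R$ has density $P(B>t)/EB$ and mean $r=1/(c\nu\eta^2)$. Abate and Whitt (1988) show that $B$ is exponential with a random mean $\tau$. The distribution $m$ of $\tau$ has a bounded density on $[r(1-\sqrt\rho)^2,\,r(1+\sqrt\rho)^2]$.
- A *fit* is a finite mixture of exponentials $B'$ with the same first two moments as $B$. Using $B'$ for every busy period gives the *fitted chain*, whose quantities carry primes. It has the same $p_0,\dots,p_{c-1}$, $\Pi$, and $r$. Both chains satisfy $EI=\Delta$ and, by the usual drift criterion, have geometric tails.
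- For $k\ge2$, $B_k$ is the fit given by the $k$-node Gaussian rule for $m$. It matches $2k-1$ moments. Its residual time is $R_k$, and its predicted wait is $W_k$.
- $A(t)$ is an independent Poisson process of rate $\lambda$.

Two rational transforms of degrees $[k-1/k]$ that agree through order $s^{2k-1}$ are equal. Hence $B_2$ is the two-phase Coxian used by Thompson et al.

Section 3 derives a formula for the error, and Section 4 applies it to the workflow models. Section 5 passes to the CADt time-saving metric, and Section 6 discusses the results. Longer calculations are in the appendices.

## 3 Error of a fitted busy period

### 3.1 A tagged image

Add one non-emergent image that ranks below all other present and future images. It does not affect the others, and it is read whenever $I>0$. Let $T$ be its completion time, and let $D(h,n)$ be the mean of $T$ when the others start from $(h,n)$. We write $\operatorname{osc}f=\sup f-\inf f$.

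**Lemma 1.** *We have $D=U/\Delta+J$, where*
$$J(h,n)=\Delta^{-1}E_{h,n}[I_T/\mu-U_T],\qquad \operatorname{osc}J\le2cK\max(1,\kappa).\tag{2}$$
*Put $J_0(h)=J(h,c-1-h)$ for $0\le h<c$. There is a stochastic $c\times c$ matrix $\mathbf P$ such that*
$$J(c-1,n)=(\mathbf P^nJ_0)(c-1).\tag{3}$$

*Proof.* The tagged image completes at rate $\mu1_{\{I>0\}}$, so $E\int_0^TI\,dt=E[I_T;\,T<\infty]/\mu\le c/\mu$. Dynkin's formula for $U$ at $T\wedge t$ shows that $D$ is finite. Applied at $T$, it gives $EU_T-U=EI_T/\mu-\Delta D$. The oscillation bound holds because $h+n\le c-1$ at time $T$.

Start from $(h,n)$ with $h<c\le h+n$, and stop when the total first falls below its initial value. This cannot happen within a busy period. Let $\mathbf P(h,h')$ be the probability that there are then $h'$ emergent images. It does not depend on $n$, because no radiologist idles before this time. The tagged image cannot finish before the total reaches $c-1$, so the strong Markov property gives (3). ∎

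### 3.2 The error formula

**Lemma 2.** *For any fit, let $N'$ have the fitted distribution of $n$ given $h=c-1$, and put $\psi(t)=EJ(c-1,N'+A(t))$. Then*
$$W'-W=\Pi\,\big(E\psi(R')-E\psi(R)\big)\tag{4}$$
*and*
$$\lambda(W'-W)=\frac\mu\Delta\big(E'[UI]-E[UI]\big).\tag{5}$$

*Proof.* Suppose $V$ has at most quadratic growth and $GV=\gamma-n+\chi$, where $\chi$ is bounded and vanishes for $h\ge c$. Then $\gamma=E[n-\chi]$, and
$$V(c,n)=E\int_0^B(n+A(t)-\gamma)\,dt+EV(c-1,n+A(B)).$$
Define $V$ in each fitted phase by the same formula, with that phase's exponential time in place of $B$. The equation for $V$ then holds under the fitted generator, except at $h=c-1$. There the integral terms cancel, since they involve only two moments of $B$. Taking the fitted steady-state expectation gives
$$E'[n-\chi]-E[n-\chi]=\alpha p_{c-1}\big(E\phi(B')-E\phi(B)\big)=\Pi\big(E\dot\phi(R')-E\dot\phi(R)\big),$$
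where $\phi(t)=EV(c-1,N'+A(t))$ and $\dot\phi$ is its derivative.

First take $\chi=0$ and $V(h,n)=\int_0^\infty(E_{h,n}n_t-En)\,dt$, which has quadratic growth by (1). Adding the tagged image raises the non-emergent count by one until time $T$. Therefore $V(h,n+1)-V(h,n)=D(h,n)$, and $\dot\phi$ equals $\lambda\psi$ plus an affine function. Since $ER'=ER$, this proves (4).

Next take $\chi=\mu UI/\Delta$ and $V=\frac{\mu}{2\Delta}(U^2+h/\nu^2+n/\mu^2)+v(h)$, where $Gv=\kappa(h-Eh)$. Now $\dot\phi$ is affine, which proves (5). ∎

### 3.3 A lower bound on the wait

**Lemma 3.** *In either chain, regard all busy-period states as the single value $h=c$. The steady-state distribution of $n$ given $h$ is stochastically increasing in $h$.*

*Proof.* The emergent process is reversible, because its transition graph is a tree. Run two copies backward in time from ordered values of $h$, independently until they meet and together afterward, with one exception. If both are in busy periods, the upper copy has been there longer. A mixture of exponentials has a decreasing failure rate, so we can end the lower copy's period whenever the upper copy's period ends. The two past paths are then ordered. The higher path offers less non-emergent reading capacity at all past times, and so leaves a stochastically longer queue. ∎

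**Lemma 4.** *For all stable rates,*
$$W\ge\frac{\Pi r}{1-\sigma}=\frac{\Pi}{\nu\eta\Delta}.\tag{6}$$

*Proof.* Reading non-emergent images in preemptive last-in, first-out order does not change the chain. Hence
$$W=\sum_hp_hD(h,0)-1/\mu.\tag{7}$$

Suppose $\kappa\ge1$. A tagged image that arrives in a busy period first waits a time $R$, after which the images ahead of it are in state $(c-1,A(R))$. From $(c-1,n)$, it waits until the total reaches $c-1$. Until then $U$ has drift $-\Delta$, and it ends at a value of at most $(c-1)/\nu$. This takes at least $nK$ on average. Thus $W\ge\Pi r(1+\lambda K)$, which is (6).

Suppose $\kappa\le1$. With $F_j=(c-1-j-n)^+$, detailed balance for $h$ and Lemma 3 give
$$\delta:=E[\alpha(I-1)^+-\nu hI]=\alpha\sum_{j=0}^{c-2}p_j\big(E[F_j\mid h=j]-E[F_j\mid h=j+1]\big)\ge0.$$
The steady-state drift of $I(I-1)/2$ is zero, so $\mu E[nI]=\lambda E(I-1)^++\delta$. Also $E(I-1)^+\ge\Delta-1+\Pi$. Therefore
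$$E[UI]=\omega E(I-1)^++\delta(\mu^{-2}-\nu^{-2})\ge\omega(\Delta-1+\Pi).$$
By (1), $EU\ge\omega+\omega\Pi/\Delta$. Substituting $EU=\omega+\lambda W/\mu+\Pi\rho/(\nu\eta)$ yields
$$W\ge\frac\Pi\Delta\Big(\frac{\rho}{\nu\eta}+\frac1\mu\Big)\ge\frac{\Pi}{\nu\eta\Delta}.\qquad∎$$

### 3.4 Moment-matching fits

For $s>0$, put $b=Ee^{-sB}$ and $x=1-Ee^{-sR}$. The busy-period equation $sb=c\nu(1-b)(1-\rho b)$ gives
$$b=\frac{1-x}{1-\rho x},\qquad rs=\frac{x}{(1-x)(1-\rho x)}.\tag{8}$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** *The transform error $e_k(s)=Ee^{-sR_k}-Ee^{-sR}$ is*
$$e_k(s)=\frac{\rho^kx^{2k-1}b^2(1-\rho x^2)}{1-\rho^{k+1}x^{2k}b^2}>0.\tag{9}$$

**Lemma 6.** *If $\psi$ and its derivative are bounded on $[0,\infty)$, then*
$$|E\psi(R_k)-E\psi(R)|\le\frac{82}{k^3}\min\Big\{r\|\dot\psi\|_\infty,\ \frac{4\operatorname{osc}\psi}{\eta^2}\Big\}.$$
*For each $\rho_1\in(\rho,1)$, the left side is also at most $C(\rho,\rho_1)\,\rho_1^k\operatorname{osc}\psi$.*

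## 4 Radiologist workflow models

We consider four cases: one radiologist or equal reading rates, two radiologists, any number of radiologists, and any number of radiologists with refitted phases.

### 4.1 One radiologist or equal reading rates

If $c=1$, then $J_0$ has one entry. If $\mu=\nu$, then $D$ and $U$ depend only on $h+n$. In both cases $J_0$ is constant, so (3) and (4) show that every fit gives $W'=W$. For $c=1$, this is the classical fact that two moments determine the mean wait.

### 4.2 Model C: Two radiologists

**Theorem 1.** *Let $c=2$. For all stable rates and every $k\ge2$, the error $W_k-W$ has the sign of $\nu-\mu$. For the two-phase Coxian fit,*
$$\frac{|W_2-W|}{W}\le\frac{1-\min(\kappa,1/\kappa)^2}{100}.$$

*Proof.* **Step 1: the form of $J$.** For $z\in(0,1)$, let $s=\lambda(1-z)$, define $b$ and $x$ as in (8), and put $\beta=\rho b$. Choose $z$ so that
$$\mu(1-z)/z=\nu(2/b-1+\beta).\tag{10}$$
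This is possible because the left side runs from $\infty$ to $0$, while the right side is bounded and at least $\nu$. Define
$$f(0,n)=-\beta z^n,\qquad f(h,n)=b^{h-1}z^n\quad(h\ge1).$$

Let $\hat G$ be the generator with non-emergent reading rate $\mu(2-h)^+$ at every integer $n$. It agrees with $G$ on $h+n\ge2$. We have $\hat Gf=0$. For $h\ge2$, this is the busy-period equation. For $h=0$ and $h=1$, it reduces to (10) on substituting $s=2\nu(1-b)(1-\beta)/b$.

A bounded solution of $GJ=0$ on $h+n\ge2$ is determined by its two values on $h+n=1$. Since $f(0,1)\ne f(1,0)$, there are constants $a_0,a$ such that
$$D=\hat D:=U/\Delta+a_0+af\qquad\text{on }h+n\ge1.$$
With $p=Ez^{N'}$, equation (4) becomes
$$W_k-W=\Pi\,a\,p\,e_k(s).\tag{11}$$

**Step 2: the sign.** Subtract $\hat G\hat D=-1$ from $GD-\mu1_{\{I>0\}}D=-1$. At $(0,1)$ this gives $D(0,0)=2d$, where $d=\hat D(0,0)$. At $(1,0)$ it then gives $\hat D(1,-1)=d/\kappa$. On the other hand, the definition of $\hat D$ gives $\hat D(1,-1)-d=(\kappa-1)K+a(1/z+\beta)$. Hence
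$$a=(1-\kappa)\Big(K+\frac d\kappa\Big)\frac{z}{1+\beta z}.\tag{12}$$
By (2), $0<d\le K$. The sign rule follows from (9), (11), and (12). Together with (6), these also give
$$\frac{|W_2-W|}{W}\le\frac{|1-\kappa^2|}{\kappa^2}\cdot\frac{\eta\,p\,z\,e_2}{1+\beta z}.\tag{13}$$

**Step 3: two bounds on $e_2$.** In terms of $\beta,x\in(0,1)$, equations (8) and (9) read
$$b=1-x+\beta x,\quad \eta=\frac{(1-x)(1-\beta)}b,\quad rs=\frac{xb}{(1-x)^2},\quad e_2=\frac{\beta^2x^3(1-x)}{1-x+\beta x^2(1-\beta x)}.$$
Since $e_2\le\beta^2x^3$ and $\beta\le b$,
$$\frac{e_2}{rs}\le\beta x^2(1-x)^2\le\frac\beta{16}.\tag{14}$$
Next apply the arithmetic–geometric mean inequality to $(1-x)+\beta x$ and to $(1-x)+\beta x^2(1-\beta x)$. This gives
$$\eta e_2\le\frac{\beta(1-\beta)x^{3/2}(1-x)}{4\sqrt{1-\beta x}}.$$
Because $(1-\beta x)^2\ge(1-\beta^2)(1-x^2)$,
$$\Big(\frac{4\eta e_2}{1+\beta}\Big)^4\le\frac{\beta^4(1-\beta)^3}{(1+\beta)^5}\cdot\frac{x^6(1-x)^3}{1+x}.$$
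The two factors are largest at $\beta=\sqrt6-2$ and $x=(\sqrt{13}-1)/4$, where they are below $0.0011$ and $0.002$. Their product is below $0.04^4$, so
$$\frac{\eta e_2}{1+\beta}<\frac1{100}.\tag{15}$$

**Step 4: the case $\kappa\ge1$.** Use $p\le1$, $z/(1+\beta z)\le1/(1+\beta)$, and (15) in (13).

**Step 5: the case $\kappa<1$.** The steady-state drift of $z^n$ in the fitted chain is zero. Therefore
$$\Delta\ge E'[Iz^n]=E'\big[((2-h)^+-\lambda z/\mu)z^n\big]\ge p\,(2\eta-\lambda z/\mu).$$
The last step uses Lemma 3: the coefficient of $z^n$ is positive at $h=0$ and negative in busy periods. Thus
$$p\le\frac{1-\sigma}{1-\sigma z},\qquad\text{and so}\qquad\sigma p(1-z)\le\frac14.\tag{16}$$
By (10), $z/\kappa\le1/(1+\beta)$. Substituting $\eta=\sigma\kappa(1-z)/(rs)$ in (13) and using (14), we obtain
$$\frac{|W_2-W|}{W}\le(1-\kappa^2)\,\sigma p(1-z)\,\frac z\kappa\,\frac{e_2}{rs}\le\frac{(1-\kappa^2)\beta}{64(1+\beta)}\le\frac{1-\kappa^2}{128}.\qquad∎$$

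### 4.3 Model C with any number of radiologists

**Theorem 2.** *For each $c\ge2$ there is a constant $\gamma_c>0$ such that, for all $k\ge2$,*
$$\frac{\gamma_c}{k^3}\le\sup_{\text{stable rates}}\frac{|W_k-W|}{W}\le\frac{1312\,c^2}{k^3}.$$
*For fixed stable rates, $\limsup_{k\to\infty}|W_k-W|^{1/k}\le\rho$. For $c=3$, the error $W_2-W$ takes both signs among clinics with $\nu>\mu$.*

*Proof.* Lemmas 2, 4, and 6 give
$$\frac{|W_k-W|}{W}\le\frac{82}{k^3}\min\Big\{(1-\sigma)\|\dot\psi\|_\infty,\ \frac{4\nu\Delta\operatorname{osc}J}{\eta}\Big\},$$
and $\|\dot\psi\|_\infty\le\lambda\sup_n|J(c-1,n+1)-J(c-1,n)|$. Recall that $(1-\sigma)\lambda K=\sigma<1$. There are three cases.

- If $\kappa\le1$, then $\|\dot\psi\|_\infty\le2c\lambda K$ by (2). The first term of the minimum is at most $2c$.
- If $\kappa>1$ and $\lambda\le\mu/2$, hold $h<c$ fixed. The total then falls by one in mean time $1/(\mu(c-h)-\lambda)\le2/\mu$. Emergent events occur at rate at most $2c\nu$, so $1-\mathbf P(h,h)\le4c/\kappa$. By (2), $\|\mathbf PJ_0-J_0\|_\infty\le8c^2K$. By (3), the first term is at most $8c^2$.
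- If $\kappa>1$ and $\lambda>\mu/2$, stability gives $c\eta>1/2$. By (2), the second term is at most $8c/\eta\le16c^2$.

This proves the upper bound. The rate for fixed parameters follows from the last statement of Lemma 6, since $\operatorname{osc}\psi\le\operatorname{osc}J$ for every $k$. Appendix B proves the lower bound and the statement about signs. ∎

### 4.4 Model C with refitted phases

The error in Theorem 2 can be removed by choosing the phases differently.

**Theorem 3.** *For every $c\ge2$ and all stable rates, there is a fit with $\lceil c/2\rceil+1$ phases for which $W'=W$. The fit depends on all four rates.*

*Proof.* We use a rational Gaussian rule (Gautschi 2004). Let $\mathbb I$ be the identity matrix, and put
$$M(\tau)=\mathbb I+\lambda\tau(\mathbb I-\mathbf P),\qquad Q(\tau)=\det M(\tau).$$
Diagonal dominance gives $Q>0$ on $[0,\infty)$. Since $\mathbb I-\mathbf P$ is singular, $\deg Q\le c-1$.

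Take the Gaussian rule with $\lceil c/2\rceil+1$ nodes $\tau_i$ for the measure $m(d\tau)/Q(\tau)$, and multiply its weights by $Q(\tau_i)$. The resulting positive measure agrees with $m$ on every function $u/Q$ with $u$ a polynomial of degree at most $c+1$. These functions include $1,\tau,\tau^2$, so the measure defines a fit. They also include the entries of $\tau M(\tau)^{-1}$. By (3),
$$EB\cdot E\psi(R)=\int\big(E[\mathbf P^{N'}]\,\tau M(\tau)^{-1}J_0\big)(c-1)\;m(d\tau),$$
and the same formula holds for $R'$ with the new measure. The right side of (4) is therefore zero. ∎

For two radiologists, $Q(\tau)=1+s\tau$ with $s$ determined by (10). The two-phase chain thus gives the exact mean wait if it matches $Ee^{-sB}$ in place of the third moment.

## 5 Error in the time-saving metric

Suppose diseased and non-diseased images share the reading rate $\mu$. A CADt device with sensitivity Se and specificity Sp, used at prevalence $\pi$, flags a fraction $q=\pi\,\mathrm{Se}+(1-\pi)(1-\mathrm{Sp})$ of non-emergent images. Assume $0<q<1$, and write $W(\lambda)$ to show the dependence on the non-emergent arrival rate.

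AI-positive images are unaffected by AI-negative images, so their mean wait is $W(q\lambda)$. The device does not change the distribution of the total non-emergent count. By Little's Law, the AI-negative wait $W_-$ satisfies
$$W(\lambda)=qW(q\lambda)+(1-q)W_-.$$
This subtraction is used by Buzen and Bondi (1983), and for one-radiologist triage by Mastrianni et al. (2025). The metric of Thompson et al. is the change in mean wait per diseased image, which is now
$$\delta W_D=\mathrm{Se}\,W(q\lambda)+(1-\mathrm{Se})W_--W(\lambda)=-\frac{\mathrm{Se}-q}{1-q}\big(W(\lambda)-W(q\lambda)\big).\tag{17}$$
Let $\delta W_D^{(k)}$ be the last expression with $W_k$ in place of $W$.

**Corollary.** *Suppose also that $\mathrm{Se}+\mathrm{Sp}\ge1$. In every stable clinic with two radiologists,*
$$|\delta W_D^{(2)}-\delta W_D|\le0.01\,W(\lambda).$$
*With $c$ radiologists, $|\delta W_D^{(k)}-\delta W_D|\le2624\,c^2k^{-3}W(\lambda)$. Using the fits of Theorem 3 for $\lambda$ and $q\lambda$ gives $\delta W_D$ exactly.*

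*Proof.* The factor $(\mathrm{Se}-q)/(1-q)$ lies in $[0,1]$. By (7), $W(q\lambda)\le W(\lambda)$, because additional arrivals can only delay the tagged image. For $c=2$, the errors in the two waits have the same sign, so their difference is no larger than the larger one. Now apply Theorems 1–3. ∎

## 6 Results and Discussion

The 1% bound covers all rates, and the error in a particular clinic can be far smaller. Take two radiologists and the mean reading times used by Thompson et al., namely 5 minutes for emergent images and 10 minutes for the others. Let the total traffic intensity be 0.8, with half of the images emergent. Equation (10) gives $z\approx0.224$, with $\Pi\approx0.112$ and $e_2\approx8.0\times10^{-4}$. Equations (12) and (16) give $a<8.1$ minutes and $p<0.33$. By (11), the Coxian fit overestimates the non-emergent wait by less than 0.02 seconds.

The results also affect how the approximation should be tested. Equal reading rates are a convenient benchmark because the exact answer is simple. Section 4.1 shows that this benchmark cannot reveal any error in the two-class mean wait.

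Three limitations should be noted. First, we do not bound the nested three-class calculation, with six busy periods, that Thompson et al. use for AI-negative images. Equation (17) makes that calculation unnecessary for the mean waits in Model C. Second, the Corollary measures the error against the without-CADt wait rather than against $\delta W_D$, and it requires a common non-emergent reading rate. Third, the constant in Theorem 2 identifies the order in $k$ but is too large to be useful at $k=2$. Whether the factor $c^2$ can be removed remains open.

## 7 Conclusion

We analyzed the error made by replacing the busy period of a two-class preemptive M/M/$c$ queue with a phase-type fit. For two radiologists, the error in the mean wait has a known sign, and it is below 1% for the standard Coxian fit. For each fixed $c\ge2$, matching more moments reduces the worst-case relative error at the exact rate $k^{-3}$, while $\lceil c/2\rceil+1$ refitted phases remove it. A natural next step is to treat several radiologists whose reading rates depend on disease status.

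## A Busy-period calculations

Throughout this appendix, the time unit is chosen so that $r=1$. Then $EB=\eta$, and $m$ is supported on $[\tau_-,\tau_+]$ with $\tau_\pm=(1\pm\sqrt\rho)^2$.

### A.1 Proof of Lemma 5

Define $\xi_0=s$ and $\xi_{j+1}=1+(1+\rho)s-\rho s^2/\xi_j$. By induction, for $j\ge1$ the function $\xi_j$ is rational of degrees at most $[j/(j-1)]$, with $\xi_j(0)=1$ and $\xi_j/s\to1$ at infinity. Hence
$$\tilde b(s)=\frac{\xi_k-s}{\xi_k-\rho s}=1-\frac{\eta s}{\xi_k-\rho s}$$
has degrees at most $[k-1/k]$.

By (8), the recursion is a Möbius map with fixed points $s/x$ and $\rho sx$. Each step multiplies $(\xi-s/x)/(\xi-\rho sx)$ by $\rho x^2$, so
$$\frac{\xi_k-s/x}{\xi_k-\rho sx}=-\rho^kx^{2k-1}b.$$
Solving for $\xi_k$ shows that $1/(\xi_k-\rho s)-(1-x)$ equals the right side of (9), which is $O(s^{2k-1})$. Thus $\tilde b-b=O(s^{2k})$. By the uniqueness noted in Section 2, $\tilde b$ is the transform of $B_k$. The transform of $R_k$ is then $1/(\xi_k-\rho s)$. ∎

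### A.2 Proof of Lemma 6

We may assume $\psi(0)=0$. The function
$$g(\tau)=\frac1\tau\int_0^\infty\psi(t)e^{-t/\tau}dt=\int_0^\infty\dot\psi(t)e^{-t/\tau}dt$$
is analytic for $\operatorname{Re}\tau>0$. In the sector $|\arg(\tau-\tau_-)|\le\pi/3$, we have $\operatorname{Re}(1/\tau)\ge1/(2|\tau|)$ and $|\tau|\ge\eta^2/4$. Hence $|g(\tau)/\tau|\le2M_0$ there, where $M_0$ is the minimum in the lemma.

Both $R$ and $R_k$ are mixtures of exponentials with means in $(\tau_-,\tau_+)$. Cauchy's formula gives
$$E\psi(R_k)-E\psi(R)=\frac1{2\pi i}\oint\frac{g(\tau)}\tau\,e_k(-1/\tau)\,d\tau.\tag{18}$$
The contour surrounds this interval in the right half-plane. It may meet the endpoints at a positive angle, because the mixing distribution of $R$ has a bounded density.

Put $w=\sqrt\rho\,x$. By (8), $\tau=-1/s=1+\rho-\sqrt\rho(w+1/w)$, which maps $0<|w|<1$ onto the complement of $[\tau_-,\tau_+]$. Formula (9) extends analytically to this region. There $\sqrt\rho\,b=(\sqrt\rho-w)/(1-\sqrt\rho\,w)$ has modulus at most one, so
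$$|e_k\,d\tau|\le\frac{|w|^{2k-3}|1-w^2|^2}{1-|w|^{2k}}\,|dw|.\tag{19}$$

Choose $w=(1-\zeta)/(1+\zeta)$ with $\zeta=te^{\pm i\pi/3}$ and $t>0$. Then $\tau=\tau_-+4\sqrt\rho/(1+t^{-2}e^{\pm i\pi/3})$ traces two arcs from $\tau_-$ to $\tau_+$ within the sector. On these arcs,
$$y:=|w|^2=\frac{1-t+t^2}{1+t+t^2},\qquad|1-w^2|=2(1-y),\qquad|dw|=\frac{2\,dt}{1+t+t^2}.$$
We have $1-y^k\ge ky^{(k-1)/2}(1-y)$, and $y\le e^{-t}$ for $t\le1$. The part $t\le1$ of each arc therefore contributes at most
$$\frac4k\int_0^1y^{k/2}\frac{4t\,dt}{1+t^2+t^4}\le\frac{16}k\int_0^\infty te^{-kt/2}dt=\frac{64}{k^3}$$
to the integral of (19). The substitution $t\to1/t$ gives the same bound for $t\ge1$. The modulus of (18) is thus at most $256M_0/(\pi k^3)\le82M_0/k^3$.

For the last statement, use the circle $|w|^2=\rho_1$. Its image is an ellipse in $\operatorname{Re}\tau>0$, on which (19) is $O(\rho_1^k)$ and $|g|=O(\operatorname{osc}\psi)$. ∎

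## B Two limiting regimes

### B.1 Heavy emergent traffic: the lower bound in Theorem 2

Fix $c,k\ge2$ and $L\ge16$. Take $\sigma=1/2$ and $\kappa=2Lk^2\eta$, and let $\eta\to0$. Then $\lambda r=Lk^2$, $\lambda/\mu=\Delta=c\eta/2$, and $\kappa\to0$. Constants in $\lesssim$ and $\gtrsim$ depend only on $c$. By (5),
$$\lambda(W_k-W)=\big(E'[nI]-E[nI]\big)/\Delta+o(1).\tag{20}$$

In either chain, let $p(h,j)$ be the state probabilities and $S_j=\sum_{h<c}p(h,j)$. Balancing the flow between $n=j$ and $n=j+1$ gives
$$S_{j+1}\le\Delta P(n=j),\qquad\text{with equality for }j=0.\tag{21}$$
The age of a busy period in progress has the distribution of $R$, or of $R_k$ in the fitted chain. Hence
$$P(n=j)=S_j+\frac\rho\eta\sum_{i\le j}p(c-1,i)\,P(A(R)=j-i).\tag{22}$$

*Exact chain.* Equation (8) gives $Ee^{-sR}=1-x\le(rs)^{-1/2}$. Also $P(h<c)\le c\eta$. Using (21),
$$\frac{E[nI]}\Delta\lesssim P(n<c)\le c\eta+2^cEe^{-\lambda R/2}\lesssim\eta+\frac1{k\sqrt L}.$$

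*Fitted chain.* Equations (21) and (22) give $S_{j+1}\le\frac c2\sum_{i\le j}S_i$. Since $\Delta=E'I\le c\sum_{j<c}S_j$, we obtain $S_0\gtrsim\eta$.

For fixed $j$ and small $\eta$, neighboring states $(h,j)$ with $h<c$ are joined by rates of at least $\nu$, and each has total exit rate at most $4c\nu$. The balance equations then give $p(h,j)\gtrsim S_j$ for every $h<c$. Therefore
$$\frac{E'[nI]}\Delta\ge\frac{p(0,1)}\Delta\gtrsim\frac{S_1}\Delta\ge\frac\rho\eta\,p(c-1,0)\,Ee^{-\lambda R_k}\gtrsim e_k(\lambda).$$
At $s=\lambda$, we have $1-x\le1/(k\sqrt L)$. As $\eta\to0$, $x$ has a limit in $(0,1)$, and (9) gives
$$e_k(\lambda)\longrightarrow\frac{x^{2k-1}(1-x^2)}{1-x^{2k}}\ge\frac{x^{2k-1}}k\ge\frac1{2k}.$$

Choose $L$ large, depending only on $c$. Then (20) gives $\lambda(W_k-W)\gtrsim1/k$ for small $\eta$. Finally, (1) gives
$$\lambda W\le\mu EU\le\mu\omega/\Delta+c\le4Lk^2+1+c.$$
Hence $(W_k-W)/W\gtrsim k^{-3}$. In these clinics $\nu>\mu$, and the error is positive.

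### B.2 Light traffic: a negative error with three radiologists

Let $c=3$, $\mu=1$, and $\nu=2$. First suppose there are no arrivals, and start with two emergent images. Then $D(2,n+1)-D(2,n)$ is the mean time between departures $n$ and $n+1$ while all radiologists are occupied.

With $h$ emergent images, departures occur at rate $3+h$, and each reduces $h$ with probability $2h/(3+h)$. For $n=0,1,2$, the increments are therefore
$$\frac15,\qquad\frac6{25},\qquad\frac{211}{750}.$$
The third forward difference $j_3$ of $J(2,\cdot)$ at zero is their second difference, $1/750$. By (2), $J$ is pointwise continuous as $(\alpha,\lambda)\to(0,0)$, because the probability of an arrival before $T$ tends to zero. Fix $\alpha>0$ so small that $j_3\ge1/1500$ for all small $\lambda$.

Now let $\lambda\to0$. Then $J$ stays bounded, and $N'\to0$ in probability. The times $R_2$ and $R$ share two moments, so Taylor's formula in (4) gives
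$$W_2-W=\frac{\Pi\lambda^3}6\,\big(j_3+o(1)\big)\big(ER_2^3-ER^3\big).$$
By (9), $e_2(s)\sim\rho^2r^3s^3$ as $s\to0$, so $ER_2^3-ER^3=-6\rho^2r^3$. Hence $W_2<W$ for small $\lambda$, although $\nu>\mu$. Together with Section B.1, this completes the proof of Theorem 2. ∎
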